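# Learning Equality of Impact under Spillovers: Regret Bounds for Convex Impact Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality of impact asks that a divisible resource be split so that all groups obtain the same outcome. Metevier et al. showed that two groups with concave impacts and no spillovers can be equalized online with bounded cumulative unfairness. With $K$ groups and spillovers, the problem contains Brouwer fixed-point computation, which can require exponentially many trials. We give a general condition under which it does not.

We assume that the budget is fully spent, that impacts are bounded and Lipschitz, and that some best-off group is always funded. The agent knows a *convex model*: a set of possible impact maps that is closed under mixtures. For every such model, we bound fairness regret in terms of a new shattering dimension. In particular, suppose that for each map in the model, disparity is at least a constant times a fixed power of the distance to some $M$ allocations. Then noiseless regret is $O(K^2M)$ at every horizon, up to a logarithmic conditioning factor. No monotonicity, concavity or contraction property is needed.

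We extend the method to noisy feedback and derive a query bound for convex classes of fixed-point problems. We also show that convexity cannot be dropped and that linear dependence on our dimension is necessary, both for deterministic agents. Selecting the better of two fair allocations can take exponentially many rounds. Our bounds concern rounds of interaction, not computation time.

## 1 Introduction

Resources given to one community rarely affect that community alone. Water released upstream changes the flow downstream, and policing one district can move crime into another. A planner who wants equal outcomes must learn these effects by deploying allocations, and each unequal trial is borne by real groups.

Metevier et al. [2025] formalized this goal as *Equality of Impact* (EoI), generalizing the allocative fairness notion of Elzayn et al. [2019]. They proved that cumulative unfairness stays bounded when there are two groups, feedback is exact, and each impact is a concave, non-decreasing, Lipschitz function of the group's own share. They list more groups, spillovers and noise as open directions. Their argument uses the fact that one monotone function of one variable determines fairness.

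Spillovers remove that structure. Equalizing impacts becomes a general fixed-point problem, for which exponential query lower bounds are known [Hirsch et al., 1989]. The well-known polynomial bounds rely on a particular geometry, such as contraction in an $\ell_p$ norm [Huang et al., 1999, Chen et al., 2024, Haslebacher et al., 2025]. There is little reason to expect social spillovers to have such a geometry.

We show that a different kind of knowledge suffices. Many modeling assumptions are preserved when two impact maps are averaged. Examples include diminishing returns, known signs of effects, and bounds on their size. Once a model has this closure property, it can be hard to learn only if some member has many well-separated, nearly fair allocations.

**Contributions.** First, we define the *ambiguity dimension* of a model and bound it in three settings (Section 3). Second, we design an algorithm whose fairness regret is controlled by this dimension for every model satisfying Assumption 1 (Sections 4 and 5). It yields $O(K^2M)$ regret, up to a conditioning factor, when disparity grows away from $M$ allocations. It also yields logarithmic regret from uniqueness of the fair allocation, provided the model contains all small affine perturbations of one map. Third, we extend the method to noise (Section 6) and prove lower bounds that mark its limits (Section 7).

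## 2 Problem formulation

At each round $t$, an agent divides one unit of resource among $K\ge2$ groups by choosing $a^t$ in
$$\mathcal Q=\{a\in\mathbb R^K_{\ge0}: a_1+\dots+a_K=1\}.$$
We require the whole budget to be spent, since giving nothing to anyone would often be trivially fair. An unknown *impact map* $h:\mathcal Q\to[0,1]^K$ gives each group's impact as a function of the entire allocation. The agent observes $h(a^t)$, exactly except in Section 6.

For $v\in\mathbb R^K$, write $\operatorname{gap}(v)=\max_i v_i-\min_i v_i$. This is a seminorm. Distances between allocations are in $\ell_1$. The letters $C$ and $c$ denote positive absolute constants.

**Assumption 1 (Convex impact model).** The agent knows a set $\mathcal H$ of continuous maps $\mathcal Q\to[0,1]^K$ that contains the true map and has the following properties.

1. *Mixtures:* if $h,h'\in\mathcal H$ and $\theta\in[0,1]$, then $\theta h+(1-\theta)h'\in\mathcal H$.
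2. *Lipschitz impacts:* for a known $L\ge1$, every $h\in\mathcal H$ satisfies $\operatorname{gap}(h(a)-h(a'))\le L\|a-a'\|_1$.
3. *Funding:* for every $h\in\mathcal H$ and $a\in\mathcal Q$, some group $i$ with the largest impact $h_i(a)$ has $a_i>0$.

Convexity here is a property of the set $\mathcal H$, and the individual maps need not be convex or concave. The funding property holds if an unfunded group's impact never exceeds the average impact. That condition is linear in $h$.

### 2.1 Allocative fairness

**Definition 1.** The *disparity* of $a$ is $g_h(a)=\operatorname{gap}(h(a))$. The allocation is *$\delta$-fair* if $g_h(a)\le\delta$, and *fair* if $g_h(a)=0$.

Some of our results use the following quantitative form of "at most $M$ fair allocations."

**Assumption 2 (Few fair allocations).** There are known $M\ge1$, $r\ge1$ and $\gamma\in(0,1]$ such that every $h\in\mathcal H$ has a set $Z_h$ of at most $M$ allocations with
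$$g_h(a)\ge\gamma\operatorname{dist}(a,Z_h)^r\qquad\text{for all }a\in\mathcal Q.$$

The set $Z_h$ is unknown, and its points need not be fair.

**Example: no spillovers.** Let $h_i$ depend only on $a_i$, and let it be non-decreasing and $L$-Lipschitz with $h_i(0)=0$. Assumption 1 holds. After normalization, this includes the impacts of Metevier et al. [2025].

**Example: additive spillovers with diminishing returns.** Let $\mathcal H$ satisfy Assumption 1, and let its members have the form $h_i(a)=\sum_j h_{ij}(a_j)$. Each $h_{ij}$ is concave and $L$-Lipschitz with $h_{ij}(0)=0$. There may be a continuum of fair allocations.

**Example: predictable relative winners.** Cover $\mathcal Q$ by $M$ closed regions. Suppose that for any distinct $a,a'$ in a common region, the planner can name groups $i,j$ with
$$[h_i(a)-h_i(a')]-[h_j(a)-h_j(a')]\ge2\gamma\|a-a'\|_1.$$
The named groups may depend arbitrarily on $(a,a')$. These inequalities are linear in $h$. Together with the Lipschitz bound and the average-impact condition, they define a convex model.

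If $z$ minimizes $g_h$ in a region, then every $a$ in that region has $2\gamma\|a-z\|_1\le g_h(a)+g_h(z)\le2g_h(a)$. Thus Assumption 2 holds with $r=1$.

### 2.2 Learning objective

The *cumulative fairness regret* is
$$R_{\rm fair}(T)=\sum_{t=1}^T g_h(a^t).$$
Metevier et al. allow a tolerance $G\ge0$ and charge $\max(0,g_h(a^t)-G)$ per round. Our upper bounds apply to that quantity for every $G$. We address welfare in Theorems 3 and 7.

## 3 Characterizing ambiguity

Proofs for this section are in Appendix A. We begin with existence.

**Lemma 1.** *For every continuous $V:\mathcal Q\to\mathbb R^K$, there is an $x\in\mathcal Q$ such that $V_i(x)=\min_jV_j(x)$ whenever $x_i>0$. Under Assumption 1, every $h\in\mathcal H$ therefore has a fair allocation.*

We measure a model by how many allocations it can switch independently between fair and unfair.

**Definition 2 (Ambiguity dimension).** Let $0<\delta<\varepsilon\le1$. A *comparison* is a triple $(z,i,j)$ with $z\in\mathcal Q$ and $i\ne j$. A map $h$ *clears* it if $g_h(z)\le\delta$, and *fails* it if $h_i(z)-h_j(z)\ge\varepsilon$.

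A class $\mathcal G$ *$(\varepsilon,\delta)$-shatters* a finite set $S$ of comparisons if, for each $S'\subseteq S$, some $h\in\mathcal G$ clears every comparison in $S'$ and fails every comparison in $S\setminus S'$. The *ambiguity dimension* $D(\varepsilon,\delta)$ is the largest size of a set shattered by $\mathcal H$.

Clearing and failing are mutually exclusive, and both are preserved under mixtures. Every nonempty class shatters the empty set.

Some map must make all points of a shattered set nearly fair at once. For this reason, $D$ can be small even when estimating $h$ would take exponentially many observations.

**Lemma 2.** *Under Assumption 1, suppose the $\delta$-fair set of each $h\in\mathcal H$ can be covered by $M$ sets of diameter less than $(\varepsilon-\delta)/L$. Then $D(\varepsilon,\delta)\le M$.*

In particular, $D$ is always finite. It can also be much smaller than this covering bound.

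**Lemma 3.** *In the model without spillovers, $D(\varepsilon,\delta)\le2K$ whenever $\varepsilon>2\delta$. With additive spillovers and diminishing returns, $D(\varepsilon,\delta)\le CK^{5/2}\sqrt{L/(\varepsilon-\delta)}$.*

## 4 Strategies for deterministic settings

Metevier et al. track the allocations that could still be fair. We track the *sets of comparisons* that could still be shattered, at all scales of disparity simultaneously.

### 4.1 Tracking shattered sets

A *schedule* consists of levels $1=\varepsilon_0>\varepsilon_1>\cdots$ tending to zero, and non-increasing tolerances $\delta_k\in(0,\varepsilon_k/8]$ for $k\ge1$. Define
$$B_k=K^2\,D(\varepsilon_k/2,\delta_k)\,\ln\frac{64L}{\delta_k}.$$

Let $X_k$ be a maximal $\delta_k/(4L)$-separated subset of $\mathcal Q$. Every allocation lies within $\delta_k/(4L)$ of $X_k$. For $\mathcal G\subseteq\mathcal H$, let $\Sigma_k(\mathcal G)$ be the family of sets of comparisons, with allocations in $X_k$, that $\mathcal G$ $(\varepsilon_k/2,\delta_k)$-shatters. This family can only shrink when $\mathcal G$ shrinks.

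**Lemma 4.** *Under Assumption 1, $(K+1)\ln|\Sigma_k(\mathcal H)|\le B_k$.*

### 4.2 Central allocations

A *report* is a pair $(k,v)$ with $k\ge1$, $v\in\mathbb R^K$ and $\operatorname{gap}(v)\ge\varepsilon_k$. Receiving it at allocation $a$ restricts a class $\mathcal G$ to
$$\mathcal G[a,k,v]=\{h\in\mathcal G:\operatorname{gap}(h(a)-v)\le\delta_k/2\}.$$
This operation preserves convexity.

**Definition 3.** An allocation $a$ is *central* for $\mathcal G$ if, for every report $(k,v)$, there is an $m\in\{1,\dots,k\}$ with
$$|\Sigma_m(\mathcal G[a,k,v])|\le\Big(1-\frac1{K+1}\Big)|\Sigma_m(\mathcal G)|.\tag{1}$$

At a central allocation, any unfair outcome makes progress at its own scale or a coarser one. The next theorem is the core of the paper. It and Lemma 4 are proved in Appendix B.

**Theorem 1.** *Under Assumption 1, for any schedule, every nonempty convex $\mathcal G\subseteq\mathcal H$ has a central allocation.*

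If every allocation had an uninformative report, Brouwer's theorem would give $K$ such reports, at nearby allocations, whose disparities cancel. Any set that remains shattered after each of them can then be enlarged by one comparison. One of the reports destroys all the enlarged sets, so it was informative after all.

### 4.3 Algorithm

**Algorithm 1: Non-noisy**

*Input:* a model $\mathcal H$ and a schedule. Set $\mathcal G=\mathcal H$, and repeat:

1. Play a central allocation $a$ for $\mathcal G$, and observe $v=h(a)$.
2. If $\operatorname{gap}(v)=0$, play $a$ in all remaining rounds.
3. Otherwise, take the least $k\ge1$ with $\operatorname{gap}(v)\ge\varepsilon_k$, and set $\mathcal G\leftarrow\mathcal G[a,k,v]$.

The algorithm is deterministic and does not use the horizon.

## 5 Regret analysis

Proofs for this section are in Appendix C.

**Theorem 2.** *Under Assumption 1, for every schedule and every $n\ge1$, Algorithm 1 has disparity at least $\varepsilon_n$ in at most $\sum_{k\le n}B_k$ rounds, and*
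$$R_{\rm fair}(T)\le T\varepsilon_n+\sum_{k=1}^n\varepsilon_{k-1}B_k.$$
*In particular, $R_{\rm fair}(T)\le\sum_{k\ge1}\varepsilon_{k-1}B_k$ for all $T$.*

The main consequence is that regret grows at most linearly with the multiplicity of fair allocations.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with $\varepsilon_k=2^{-k}$ and $\delta_k=\gamma(\varepsilon_k/(8L))^r$ satisfies, for all $T$,*
$$R_{\rm fair}(T)\le CK^2M\Big(r\ln(2L)+\ln\frac1\gamma\Big).$$
*If $M=r=1$ and $a^\star$ is the fair allocation, then also*
$$\sum_{t\ge1}\|a^t-a^\star\|_1\le CK^2\ln^2(2L/\gamma).$$

When $M=r=1$, $a^\star$ is the only full-budget allocation satisfying strict EoI. The second bound then gives bounded welfare regret against $a^\star$ for every Lipschitz welfare function.

We can replace Assumption 2 by purely qualitative uniqueness, provided the model allows all weak linear spillovers around one reference map.

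**Theorem 4.** *Let Assumption 1 hold, and suppose every $h\in\mathcal H$ has exactly one fair allocation. Suppose there are known $h^\circ$ and $\eta\in(0,1]$ such that $h^\circ+e\in\mathcal H$ for every affine $e:\mathcal Q\to[-\eta,\eta]^K$. Then, for each known horizon $T\ge2$, a deterministic agent achieves*
$$R_{\rm fair}(T)\le CK^2\ln(2LT/\eta).$$

Theorem 2 also covers models with many fair allocations.

**Corollary 1.** *With $\varepsilon_k=2^{-k}$ and $\delta_k=\varepsilon_k/8$, Algorithm 1 has regret at most $CK^3\ln(2L)$ in the model without spillovers. With additive spillovers and diminishing returns, its regret is at most $CK^{9/2}\sqrt L\ln(2L)$. Both bounds hold at every horizon.*

For known $L$, the first bound recovers the bounded fairness regret of Metevier et al. [2025] as a special case.

Every fixed-point problem on the simplex is an EoI problem, which gives the following statement of independent interest.

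**Corollary 2.** *Let $\mathcal T$ be a known convex set of maps $\mathcal Q\to\mathcal Q$ that are $L$-Lipschitz in $\ell_1$, with $L\ge1$. Let $0<8\delta\le\varepsilon\le1$. Suppose that, for each $\Phi\in\mathcal T$, the set $\{a:\|a-\Phi(a)\|_\infty\le\delta\}$ can be covered by $M$ sets of diameter at most $\varepsilon/(8L)$. Then*
$$1+K^2M\ln(128L/\delta)$$
*evaluations of an unknown $\Phi\in\mathcal T$ suffice to find an $a$ with $\|a-\Phi(a)\|_\infty<\varepsilon$.*

## 6 Strategies for noisy settings

Suppose the agent observes $h(a^t)+\xi^t$. Each coordinate of $\xi^t$ is centered and 1-sub-Gaussian conditional on the past. Fix a horizon $T$ and a failure probability $p\in(0,1)$, and let $\lambda=\ln(2KT/p)$. Reports already allow some error, so only their collection changes.

**Algorithm 2: Noisy**

Set $\mathcal G=\mathcal H$, and repeat the following *epoch* until round $T$:

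1. Choose a central allocation $a$ for $\mathcal G$, or any allocation if $\mathcal G$ is empty. Set $k=1$.
2. Play $a$ for a fresh batch of $\lceil128\lambda/\delta_k^2\rceil$ rounds. Let $v$ be the batch mean, with each coordinate rounded down to a multiple of $\delta_k/8$.
3. If $\operatorname{gap}(v)\ge\varepsilon_k$, set $\mathcal G\leftarrow\mathcal G[a,k,v]$ and end the epoch. Otherwise, increase $k$ by one and return to step 2.

**Theorem 5.** *Under Assumption 1, with probability at least $1-p$, Algorithm 2 satisfies, for every $n\ge1$,*
$$R_{\rm fair}(T)\le2T\varepsilon_n+C\lambda\Big(1+\sum_{k\le n}B_k\Big)\sum_{k\le n}\frac{\varepsilon_{k-1}}{\delta_k^2}.$$
*With the schedules of Section 5, this gives $\tilde O\big(K(L/\gamma)\sqrt{MT}\big)$ under Assumption 2 with $r=1$, and $\tilde O(K^{3/2}\sqrt T)$ without spillovers.*

Here $\tilde O$ hides logarithmic factors. The proof is in Appendix D.

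## 7 Lower bounds

Both results use exact feedback and are proved in Appendix E.

**Theorem 6.** *For every sufficiently large even $P$, there is a finite family $\mathcal F$ of impact maps for four groups with the following properties.*

1. *The convex hull of $\mathcal F$ satisfies Assumption 1 with $L\le CP$, and has $D(\varepsilon,\delta)\le32P$ for all $\delta<\varepsilon$.*
2. *The family $\mathcal F$ itself satisfies Assumption 2 with $M=r=1$ and $\gamma=c$.*
3. *Every deterministic agent has $R_{\rm fair}(T)\ge c\min(T,P)$ on some member of $\mathcal F$.*

Theorem 2 gives regret $O(P\ln P)$ on the convex hull, so it is tight there up to a logarithm. If Theorem 3 held without closure under mixtures, it would give regret $O(\ln P)$ on $\mathcal F$. Convexity therefore cannot be dropped.

The welfare guarantee that follows Theorem 3 does not extend to two fair allocations.

**Theorem 7.** *For every sufficiently large $K$, there is a model satisfying Assumptions 1 and 2 with $L=9$, $M=2$, $r=1$ and $\gamma=1/(4K)$, for which the following holds. Let welfare be $u(a)=a_1$, and let $u^\star$ be its maximum over fair allocations. Every agent, even a randomized one, has on some member of the model*
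$$\mathbb E\sum_{t=1}^T\big[g_h(a^t)+\max(0,u^\star-u(a^t))\big]\ge c\min(T,2^{cK}).$$

## 8 Additional related work

The closest algorithms concern contractions in dimension $d$. Chen et al. [2024] gave the first query bound polynomial in $d$ and $\ln(1/\varepsilon)$ for $\ell_\infty$. Haslebacher et al. [2025] obtained $O(d^2(\ln\frac1\varepsilon+\ln\frac1{1-\beta}))$ queries for contraction factor $\beta$ in every $\ell_p$. Both use Brouwer's theorem to find a query that eliminates many candidate points, and we borrow that plan. A related topological argument underlies Greenberg's [1979] theorem on supermajority voting.

Recent work develops time-efficient algorithms for particular norms [Daskalakis et al., 2026; arXiv:2612.20066]. The latter also uses the fact that constraints from queries survive convex combination. Corollary 2 assumes no contraction and permits multiple fixed points. Counting shattered sets in place of candidate points is what allows multiplicity.

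Definition 2 is a relative of the fat-shattering dimension [Kearns and Schapire, 1994]. Counts of shattered sets serve as potentials in classification [Alon et al., 2021, Goel et al., 2023], and potentials at multiple scales appear in contextual search [Liu et al., 2021]. The mixing step in Theorem 4 follows the usual reduction from non-expansive maps to contractions.

Theorem 6 adapts the hidden-path lower bounds of Hirsch et al. [1989] and Chen and Deng [2008]. Its adversary follows the separator argument of Llewellyn et al. [1989]. The added feature is control of the dimension of the convex hull.

## 9 Limitations and future work

We prove that central allocations exist, but give no efficient way to compute them. The agent must know a correct model, including its Lipschitz bound. We do not optimize welfare within a positive tolerance $G$, which is part of the objective of Metevier et al. Theorem 7 shows that welfare optimization needs further structure even at $G=0$.

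Under noise, our bound depends polynomially on $L/\gamma$. Theorem 6 covers deterministic agents, and we do not address the optimal power of $K$. We also leave open whether Theorem 4 holds without the reference map.

## 10 Conclusion

Bounded fairness regret extends well beyond two groups and monotone impacts. For Lipschitz models that are closed under mixtures and always fund a best-off group, one combinatorial quantity bounds the cost of learning EoI. Within such a model, showing that nearly fair allocations form only a few small clusters also shows that one of them can be found in few rounds.

## A Proofs for Section 3

**Proof of Lemma 1.** We use the map of Nash [1951]. Let $d_i(x)=\max(0,\langle x,V(x)\rangle-V_i(x))$. By Brouwer's theorem, the continuous map
$$x\mapsto\frac{x+d(x)}{1+\sum_jd_j(x)}$$
has a fixed point $x\in\mathcal Q$. There $d_i(x)=x_i\sum_jd_j(x)$ for all $i$.

Some funded group has $V_i(x)\ge\langle x,V(x)\rangle$, and hence $d_i(x)=0$. It follows that $d(x)=0$. Every coordinate of $V(x)$ is thus at least $\langle x,V(x)\rangle$, which forces equality at the funded coordinates.

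For $V=h$, the funding property says that one of these minimal coordinates is also maximal. So $x$ is fair. ∎

**Proof of Lemma 2.** Let $S$ be shattered, and take two distinct comparisons in $S$, with allocations $z$ and $z'$. Some map fails the first and clears the second. The Lipschitz property gives $\|z-z'\|_1\ge(\varepsilon-\delta)/L$.

Some map clears all of $S$. Each of the $M$ sets covering its $\delta$-fair set contains the allocation of at most one comparison. Hence $|S|\le M$. ∎

**Proof of Lemma 3.**

[H1] **No spillovers.** Suppose $S$ is shattered and $|S|>2K$. For each coordinate, mark one comparison whose allocation maximizes that coordinate over $S$, and one whose allocation minimizes it. Some $(z,i,j)\in S$ is unmarked. Choose $h$ that fails it and clears the others.

There are marked allocations $x,y$ with $x_i\ge z_i$ and $y_j\le z_j$. Since both sum to one, $x_l\le y_l$ for some $l$. Monotonicity and $\delta$-fairness of $x,y$ give
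$$h_i(z_i)\le h_i(x_i)\le h_l(x_l)+\delta\le h_l(y_l)+\delta\le h_j(y_j)+2\delta\le h_j(z_j)+2\delta.$$
This contradicts $h_i(z_i)-h_j(z_j)\ge\varepsilon>2\delta$.

[H2] **Additive spillovers.** For $0<\zeta\le L$, the concave $L$-Lipschitz functions on $[0,1]$ that vanish at zero can be covered by $\exp(C\sqrt{L/\zeta})$ sup-norm balls of radius $\zeta$ [Bronshtein, 1976]. Take $\zeta=(\varepsilon-\delta)/(5K)$.

Suppose two maps have all $K^2$ corresponding components in the same balls. Their values of any difference $h_i(z)-h_j(z)$ then differ by at most $4K\zeta<\varepsilon-\delta$. They cannot realize different patterns on a shattered set $S$. Therefore $2^{|S|}\le\exp(CK^2\sqrt{L/\zeta})$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** The simplex has dimension $K-1$ and diameter two. Comparing volumes gives
$$|X_k|\le(1+16L/\delta_k)^{K-1}\le(20L/\delta_k)^{K-1}.$$
Since $K(K-1)\le3^{K-1}$, the number $N$ of comparisons on $X_k$ satisfies $N+1\le(64L/\delta_k)^{K-1}$. There are at most $(N+1)^D$ sets of at most $D$ comparisons. Take $D=D(\varepsilon_k/2,\delta_k)$ and use $(K+1)(K-1)\le K^2$. ∎

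**Proof of Theorem 1.** Suppose no allocation is central. For each $a$, choose a report $(k_a,v_a)$ such that $\mathcal G_a=\mathcal G[a,k_a,v_a]$ satisfies
$$|\Sigma_m(\mathcal G)\setminus\Sigma_m(\mathcal G_a)|<\frac{|\Sigma_m(\mathcal G)|}{K+1}\qquad\text{for all }m\le k_a.\tag{2}$$

[H1] **Interpolate the reports.** The open balls with centers $a$ and radii $\delta_{k_a}/(4L)$ cover the compact set $\mathcal Q$. By the Lebesgue number lemma, there is a triangulation of $\mathcal Q$ in which the closed star of each vertex lies in one ball. Assign to each vertex the vector $v_a$ of one such ball. Extend affinely on each simplex to obtain a continuous map $V$.

Take $x$ from Lemma 1, and a full-dimensional simplex containing $x$. Its $K$ vertices supply centers $a^{(s)}$, reports $(k_s,v_s)$ and classes $\mathcal G_s$, for $s=1,\dots,K$. Relabel them so that $k:=k_1$ is the smallest index. With $\theta_s$ the barycentric coordinates of $x$, we have
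$$V(x)=\sum_s\theta_sv_s,\qquad\|x-a^{(s)}\|_1\le\frac{\delta_{k_s}}{4L}\le\frac{\delta_k}{4L}.$$
The definition of $\mathcal G_s$ and the Lipschitz property now give
$$\operatorname{gap}(h(x)-v_s)\le\tfrac34\delta_k\qquad\text{for all }h\in\mathcal G_s.\tag{3}$$

Choose $z\in X_k$ with $\|z-x\|_1\le\delta_k/(4L)$. Let $i$ and $j$ index a largest and a smallest coordinate of $v_1$, and set $\chi=(z,i,j)$. Below, clearing and failing refer to the thresholds $(\varepsilon_k/2,\delta_k)$.

[H2] **Every member of $\mathcal G_1$ fails $\chi$.** For $h\in\mathcal G_1$, (3) gives $\operatorname{gap}(h(z)-v_1)\le\delta_k$. Hence
$$h_i(z)-h_j(z)\ge\operatorname{gap}(v_1)-\delta_k\ge\varepsilon_k/2.$$

[H3] **Mixtures clear $\chi$.** Take any $h^{(s)}\in\mathcal G_s$ for $s=1,\dots,K$, and let $\bar h=\sum_s\theta_sh^{(s)}$. By convexity, $\bar h\in\mathcal G$. By (3), $\operatorname{gap}(\bar h(x)-V(x))\le\frac34\delta_k$.

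The funding property gives a group $l$ with $x_l>0$ that maximizes $\bar h_l(x)$. By the choice of $x$, it also minimizes $V_l(x)$. For every group $l'$,
$$\bar h_l(x)-\bar h_{l'}(x)\le V_l(x)-V_{l'}(x)+\tfrac34\delta_k\le\tfrac34\delta_k.$$
Thus $g_{\bar h}(x)\le\frac34\delta_k$, and so $g_{\bar h}(z)\le\delta_k$.

[H4] **Enlarge the commonly shattered sets.** Let $\Sigma^*=\bigcap_{s=1}^K\Sigma_k(\mathcal G_s)$, and take $S\in\Sigma^*$. No member of $\mathcal G_1$ clears $\chi$. Therefore $\chi\notin S$, and $\mathcal G_1$ does not shatter $S\cup\{\chi\}$.

We show that $\mathcal G$ does shatter it. Fix a pattern of clearing and failing on $S$, and choose $h^{(s)}\in\mathcal G_s$ realizing it for each $s$. The map $h^{(1)}$ realizes the pattern and fails $\chi$, by [H2]. The mixture $\bar h$ realizes the same pattern, because clearing and failing are convex conditions. It clears $\chi$, by [H3].

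Hence $S\mapsto S\cup\{\chi\}$ is an injection from $\Sigma^*$ into $\Sigma_k(\mathcal G)\setminus\Sigma_k(\mathcal G_1)$.

[H5] **Count.** Since $k\le k_s$ for every $s$, (2) applies at scale $k$ to all $K$ classes. By [H4] and a union bound,
$$|\Sigma_k(\mathcal G)\setminus\Sigma_k(\mathcal G_1)|\ge|\Sigma^*|>\Big(1-\frac K{K+1}\Big)|\Sigma_k(\mathcal G)|=\frac{|\Sigma_k(\mathcal G)|}{K+1}.$$
This contradicts (2) for $\mathcal G_1$. ∎

## C Proofs for Section 5

**Proof of Theorem 2.** The class $\mathcal G$ stays convex and always contains the true map, so Theorem 1 applies at every round. *Charge* each report $(k,v)$ to one scale $m\le k$ satisfying (1).

The count $|\Sigma_m(\mathcal G)|$ never increases and is always at least one. Each charge to $m$ multiplies it by at most $e^{-1/(K+1)}$. By Lemma 4, scale $m$ receives at most $B_m$ charges.

A round with report index $k$ has disparity at most $\varepsilon_{k-1}$. If it is charged to $m\le k$, its disparity is therefore at most $\varepsilon_{m-1}$. Every round with disparity at least $\varepsilon_n$ has $k\le n$, and so is charged to a scale $m\le n$. All other rounds cost less than $\varepsilon_n$. This proves the two bounds for finite $n$. Letting $n\to\infty$ proves the last claim. ∎

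**Proof of Theorem 3.** Every $\delta_k$-fair allocation lies within $\varepsilon_k/(8L)$ of $Z_h$. The $\delta_k$-fair set is thus covered by $M$ sets of diameter at most
$$\frac{\varepsilon_k}{4L}<\frac{\varepsilon_k/2-\delta_k}{L}.$$
Lemma 2 gives $D(\varepsilon_k/2,\delta_k)\le M$, and hence
$$B_k\le CK^2M\big(rk+r\ln(2L)+\ln(1/\gamma)\big).$$
Summing $2^{1-k}B_k$ proves the first claim.

If $M=r=1$, Lemma 1 implies $Z_h=\{a^\star\}$. Uncharged rounds play $a^\star$. A round charged to $m$ has $\|a^t-a^\star\|_1\le\min(2,2^{1-m}/\gamma)$. The total distance is at most
$$CK^2\sum_{m\ge1}\min(1,2^{-m}/\gamma)\big(m+\ln(2L/\gamma)\big).$$
Splitting the sum at $m=\lceil\log_2(1/\gamma)\rceil$ proves the second claim. ∎

**Proof of Theorem 4.** Let $s=1/T$ and $\mathcal H'=\{(1-s)h+sh^\circ:h\in\mathcal H\}$. This is a convex subset of $\mathcal H$, so it satisfies Assumption 1. If $f\in\mathcal H'$ and $e$ is affine with values in $[-s\eta,s\eta]^K$, then
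$$f+e=(1-s)h+s(h^\circ+e/s)\in\mathcal H.$$

[H1] **Uniqueness forces growth.** Let $a^\star$ be the fair allocation of $f\in\mathcal H'$, and let $a\ne a^\star$. Subtract a constant vector from $f(a)$ to obtain $w$ with $\|w\|_\infty=g_f(a)/2$. Let $\sigma$ be the sign vector of $a-a^\star$, and define
$$e(x)=-w\,\frac{\langle\sigma,x-a^\star\rangle}{\|a-a^\star\|_1}.$$
Both $a$ and $a^\star$ are fair for $f+e$, so $f+e\notin\mathcal H$. On $\mathcal Q$ we have $\|e(x)\|_\infty\le g_f(a)/\|a-a^\star\|_1$. This ratio must therefore exceed $s\eta$. Thus $\mathcal H'$ satisfies Assumption 2 with $M=r=1$ and $\gamma=s\eta$.

[H2] **Simulate.** From $h(a)$, the agent can compute $f(a)=(1-s)h(a)+sh^\circ(a)$. It runs Algorithm 1 for $\mathcal H'$ on this feedback. Since $g_h\le g_f+2s$, Theorem 3 gives regret at most $CK^2\ln(2LT/\eta)+2$. ∎

**Proof of Corollary 1.** Here $\ln(64L/\delta_k)\le Ck\ln(2L)$. Lemma 3 bounds $D(\varepsilon_k/2,\delta_k)$ by $2K$ in the first model and by $CK^{5/2}\sqrt L\,2^{k/2}$ in the second. Substitute these into Theorem 2 and sum. ∎

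**Proof of Corollary 2.** Set $h(a)=\frac12(\mathbf 1+a-\Phi(a))$. These maps form a convex set, take values in $[0,1]^K$, and satisfy the Lipschitz property with constant $(1+L)/2\le L$.

The coordinates of $a-\Phi(a)$ sum to zero. If one is positive, the largest belongs to a funded group. Otherwise all are zero. This proves the funding property. The zero sum also gives $\|a-\Phi(a)\|_\infty\le2g_h(a)$.

Use any schedule with $\varepsilon_1=\varepsilon/2$ and $\delta_1=\delta/2$. Since $(\varepsilon_1/2-\delta_1)/L\ge3\varepsilon/(16L)$, Lemma 2 gives $D(\varepsilon_1/2,\delta_1)\le M$. By Theorem 2, at most $K^2M\ln(128L/\delta)$ queries have $g_h\ge\varepsilon/2$. Any other query is a solution. ∎

## D Proof for Section 6

**Proof of Theorem 5.** Rounding leaves countably many report histories, so the choice of central allocations raises no measurability issue.

[H1] **Reports are accurate.** Conditional on the history before a batch with index $k$, each coordinate of its mean has error above $\delta_k/8$ with probability at most $2e^{-\lambda}$. There are at most $T$ batches. With probability at least $1-p$, every completed batch therefore has $\|v-h(a)\|_\infty\le\delta_k/4$, and so $\operatorname{gap}(v-h(a))\le\delta_k/2$.

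On this event the true map is never removed. The charging argument of Theorem 2 shows that at most $\sum_{k\le n}B_k$ epochs end with a report of index at most $n$.

[H2] **Cost of an epoch.** If an epoch reaches batch $k\ge2$, the preceding batch gives $g_h(a)<\varepsilon_{k-1}+\delta_{k-1}/2\le2\varepsilon_{k-1}$. The bound $g_h(a)\le2\varepsilon_{k-1}$ also holds for $k=1$.

Epochs that reach batch $n+1$ thus cost at most $2\varepsilon_n$ in each of their rounds. Every other epoch costs at most $C\lambda\sum_{k\le n}\varepsilon_{k-1}/\delta_k^2$. There are at most $1+\sum_{k\le n}B_k$ of these, counting a possibly unfinished epoch. This proves the general bound.

[H3] **Rates.** In the two stated cases, the bound is $2T\varepsilon_n+A^2/\varepsilon_n$ up to logarithmic factors, with $A=K(L/\gamma)\sqrt M$ and $A=K^{3/2}$ respectively. If $A<\sqrt T$, choose $\varepsilon_n$ within a factor of two of $A/\sqrt T$. Otherwise use $R_{\rm fair}(T)\le T\le A\sqrt T$. ∎

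## E Proofs for Section 7

**Proof of Theorem 6.** We use two standard facts.

- For every large even $P$, there is a 3-regular graph $\Gamma$ on $\{1,\dots,P\}$ in which every set $U$ of at most $P/2$ vertices has at least $c_0|U|$ outgoing edges. Here $c_0>0$ is absolute [Bollobás, 1988].
- By Hopf's theorem, maps $S^2\to S^2$ of equal degree are homotopic. In particular, a degree-zero map extends over the ball with values in $S^2$. For Lipschitz boundary data, these homotopies and extensions can be made Lipschitz by uniform approximation and normalization.

Identify the affine hull of $\mathcal Q$ with the Euclidean space $E=\{w\in\mathbb R^4:\sum_iw_i=0\}$, with origin at the equal split. We construct fields $F:E\to E$ with $\|F\|_2\le1$, and set $h=(\mathbf 1+F)/2$. Then $g_h\ge\|F\|_2/4$.

[H1] **Embed the graph.** Fix a cube $\Omega$ centered at the origin, with $3\Omega$ in the interior of $\mathcal Q$. Divide $\Omega$ into equal cells indexed by $\{1,\dots,3P\}^3$. Place vertex $y$ in cell $(3y-1,1,1)$. Assign the numbers $3y-2$, $3y-1$ and $3y$ to its three edges, one each.

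Enumerate the edges. Suppose edge $l$ has been assigned $x$ at one end and $x'$ at the other. Route it between its vertex cells along straight runs through
$$(x,1,1),\ (x,1,l+1),\ (x,2,l+1),\ (x',2,l+1),\ (x',1,l+1),\ (x',1,1).$$
Different routes share only vertex cells. Each simple path in $\Gamma$ starting at vertex 1 thus gives a simple path of cells. We let it enter $\Omega$ through the bottom facet of cell $(2,1,1)$.

[H2] **Define a field for each path.** Fix a unit vector $w_0$ and a Lipschitz map $b:[0,1]^2\to S^2$ that equals $w_0$ on the boundary and has degree one. On each facet crossed by the path, place a scaled copy of $b$, using one fixed copy per crossing direction. Orient it to contribute degree $+1$ to the cell entered, and hence $-1$ to the cell left. On all other facets and in all unvisited cells, set $F=w_0$.

A cell that the path enters and leaves has boundary degree zero. Fill it with a Lipschitz map into $S^2$, fixed in advance for each pair of entry and exit facets. In the terminal cell, with center $o$, set $F(o+\tau(x-o))=\tau F(x)$ for boundary points $x$ and $\tau\in[0,1]$.

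On $\partial\Omega$, the field is now one copy of $b$ on a small square, and $w_0$ elsewhere. Across $2\Omega\setminus\Omega$, enlarge that square linearly until it fills the bottom face. The resulting map on $\partial(2\Omega)$ has degree one and does not depend on $P$. Across $3\Omega\setminus2\Omega$, use a fixed Lipschitz homotopy to $x/\|x\|_2$. Outside $3\Omega$, set $F(x)=x/\|x\|_2$.

There are finitely many cell patterns, and every square used has side at least $c/P$. Hence $F$ is $CP$-Lipschitz. Let $\mathcal F$ be the resulting family of impact maps.

[H3] **Verify parts 1 and 2.** On the boundary of $\mathcal Q$ all the fields equal $x/\|x\|_2$, so a group with the largest share is best off under every mixture. In the interior every group is funded. Thus the convex hull satisfies Assumption 1.

Outside the terminal cell, $\|F\|_2=1$ and $g_h\ge1/4$. Inside it, $g_h(a)\ge c\|a-o\|_1$. This proves part 2.

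An edge has three possible *states*: unused, or used in one of two directions. The field on the interior cells of a route depends only on that edge's state. The field on a vertex cell depends only on the states of its three edges. Elsewhere the field is fixed. So $\mathcal F$ lies in an affine space of dimension at most $3(3P/2)+27P\le32P$.

For a shattered set, the affine functions $h\mapsto h_i(z)-h_j(z)-(\varepsilon+\delta)/2$ take all strict sign patterns on this space. If there were more than $32P$ of them, some nontrivial linear combination would be constant. The sign pattern matching its coefficients would make that constant positive, and the opposite pattern would make it negative. This proves part 1.

[H4] **Construct an adversary.** Each outcome is determined by the states of at most three edges, so we let the agent query those states. The adversary maintains a vertex set $U$ and a simple path $\pi$ from vertex 1, with three invariants:

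- the last vertex of $\pi$ is its only vertex in $U$;
- the unqueried edges inside $U$ connect $U$;
- every edge leaving $U$ has been queried.

Initially, $U$ contains all vertices and $\pi$ is the single vertex 1. Repeated queries receive their earlier answers. A newly queried edge not inside $U$ is answered according to $\pi$. An edge inside $U$ is declared unused unless its removal disconnects the unqueried graph on $U$.

In that remaining case, let $U'$ be the larger of the two components. If $\pi$ ends in $U'$, declare the edge unused. Otherwise, extend $\pi$ through unqueried edges of the other component and across the queried edge, and answer accordingly. Then replace $U$ by $U'$. The invariants and all earlier answers are preserved.

[H5] **Count the rounds.** Each query leaves at least half of $U$. When $|U|$ first drops to at most $P/2$, it exceeds $P/4$. At least $c_0P/4$ edges have then been queried. Consequently, for a small absolute $c_1<1/2$, we still have $|U|>P/2$ after $\min(T,\lfloor c_1P\rfloor)$ rounds.

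The vertex cells are disjoint, so some vertex of $U$ has a cell containing none of the allocations played. Extend $\pi$ to that vertex through unqueried edges inside $U$. The resulting map agrees with every observation, and each of those rounds has disparity at least $1/4$. This proves part 3. ∎

**Proof of Theorem 7.**

[H1] **Construct the model.** Let $w=\lfloor(K-1)/2\rfloor$. Greedy selection gives $2^{cK}$ subsets of $\{2,\dots,K\}$ of size $w$ whose pairwise symmetric differences exceed $w/2$. For each subset, give $3/4$ to group 1 and spread $1/4$ evenly over the subset. Call the resulting set of allocations $W$. The closed balls of radius $1/16$ around its points are disjoint.

Let $\bar a$ be the equal split. For $z\in W$, define
$$h^z(a)=\tfrac12\mathbf 1+\tfrac12(a-\bar a)\min(1,16\|a-z\|_1).$$
Let $\mathcal H$ be the convex hull of these maps. The Lipschitz property holds with $L=9$, and a group with the largest share is always best off.

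[H2] **Verify Assumption 2.** Take a mixture, and let $z$ have the largest weight in it. Outside the ball around $z$, the averaged factor multiplying $\frac12(a-\bar a)$ is at least $1/2$. There,
$$g_h(a)\ge\operatorname{gap}(a)/4\ge\|a-\bar a\|_1/(4K).$$
Inside the ball, that factor is at least $16\|a-z\|_1$ and $\operatorname{gap}(a)\ge1/4$. There, $g_h(a)\ge2\|a-z\|_1$. So Assumption 2 holds with $Z_h=\{\bar a,z\}$.

[H3] **Bound the regret.** Draw $z$ uniformly from $W$, and let the true map be $h^z$. Its fair allocations are $\bar a$ and $z$, so $u^\star=3/4$.

Until the agent enters the ball around $z$, its feedback does not depend on $z$. The balls are disjoint. With probability at least $1/2$, the agent therefore misses this ball for the first $\min(T,\lfloor|W|/2\rfloor)$ rounds.

In each such round, either $a_1\le1/2$ and the welfare shortfall is at least $1/4$, or $a_1>1/2$ and $g_h(a)\ge\frac12(\frac12-\frac1K)\ge\frac18$. The expected total is at least $\frac1{16}\min(T,\lfloor|W|/2\rfloor)$. Some $z\in W$ attains at least this average. ∎
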